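# Second-Order Minimax Regret and Optimal Bayes Mixtures for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case coding regret for FSMX models, with no restriction on the data sequences. Takeuchi, Kawabata and Barron showed that a modified Jeffreys mixture attains the minimax regret up to $o(1)$. First, we determine the next term of the minimax regret. It is $\sqrt{2\pi}/(3\sqrt n)$ times the ratio of the Fisher area of the boundary of the model to its Fisher volume, and a new modification of the Jeffreys prior attains it. Then, we determine how close any Bayes mixture can come to the exact minimax regret. For alphabets with at least three symbols, the smallest gap is $(C_G+o(1))/n$, where $C_G>0$ is a Jeffreys average of differences of hitting times. For binary alphabets it has order $1/n$ or $(\log n)/n$, according to a condition on the state graph. Our mixture attains the optimal order in every case, and it attains the constant $C_G$.

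## 1 Introduction

We study universal coding and prediction for finite-state Markov sources, in particular for FSMX models. The regret of a code on a sequence is the amount by which its code length exceeds that of the best source in the model. Takeuchi, Kawabata and Barron [13, 14] proved that, for an FSMX model with $D$ parameters, a modified Jeffreys mixture has maximum regret

$$\frac D2\log\frac n{2\pi}+\log C_J+o(1) \tag{1}$$

over all sequences of length $n$, and that this is the minimax value. Here $C_J$ is the Jeffreys integral. Their theorem extends that of Xie & Barron [16] for memoryless sources. Jacquet & Szpankowski [6] treated the constant term for Markov chains by counting types. Takeuchi & Barron extended (1) to tree models [11] and to general smooth families [12].

More is known for memoryless sources. Szpankowski [10] expanded their minimax regret beyond the constant term. Watanabe & Roos [15] studied priors which depend on $n$, and Barron, Roos & Watanabe [2] represented the minimax code as a mixture with possibly negative weights. For Markov sources, to our knowledge, neither the term following $\log C_J$ nor the best accuracy of a Bayes mixture has been determined. We settle both questions.

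First, we replace the $o(1)$ in (1) by an explicit term of order $n^{-1/2}$ and a remainder $O(n^{-1}\log^2n)$, and we give a mixture which attains this value (Theorem 1). The mixture of [13] does not attain it. The idea of raising the prior near the boundary comes from [16], and a multiplicative boundary correction of a different form appears in [12]. Our correction is built from an integral of Nuttall and Bouwkamp [3, 7].

Then, we show that memory forces every Bayes mixture to lose a definite amount against the minimax code, and that our mixture has the smallest order of loss (Theorem 2). The reason is that the regret of a mixture depends on the final state of the sequence at order $1/n$, and no prior removes this dependence.

## 2 Preliminaries

Let $\mathcal X=\{0,\dots,k\}$ with $k\ge1$. Let $\mathcal S$ be a set of $q\ge2$ states with a transition function $\tau:\mathcal S\times\mathcal X\to\mathcal S$. We assume that, for some $d$, every state can be reached from every state in exactly $d$ steps. This includes every FSMX model with at least two contexts. There $\mathcal S$ is the set of contexts, $d$ is their maximum length, and the state is a function of the last $d$ symbols.

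We regard $a=(s,x)$ as an edge from $a^-=s$ to $a^+=\tau(s,x)$. The parameter $\eta_a$ is the probability of the symbol $x$ at the state $s$. The parameter space $H$ is a product of $q$ closed simplices and has dimension $D=qk$.

Fix an initial state $s_0$. A sequence $x^n$ determines states $s_1,\dots,s_n$ and edge counts $N=(n_a)$, and $p(x^n|\eta)=\prod_a\eta_a^{n_a}$. Let $\hat\eta$ be the maximum likelihood estimate and $\hat p(x^n)=p(x^n|\hat\eta)$. The maximum regret of a probability mass function $m$ is

$$\bar r(m)\stackrel{\rm def}{=}\max_{x^n\in\mathcal X^n}\log\frac{\hat p(x^n)}{m(x^n)},$$

with natural logarithms. Its minimum is $\bar r_n=\log S_n$, where $S_n=\sum_{x^n}\hat p(x^n)$ [9].

For a nonnegative vector $\lambda=(\lambda_a)$, put $\lambda_s=\sum_{a^-=s}\lambda_a$ and $\lambda_{\min}=\min_a\lambda_a$, and define

$$\kappa(\lambda)\stackrel{\rm def}{=}\min_{\emptyset\ne U\subsetneq\mathcal S}\ \sum_{a^-\in U,\ a^+\notin U}\lambda_a,\qquad
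\epsilon(\lambda)\stackrel{\rm def}{=}\frac1{(1+\kappa(\lambda))\sqrt{1+\lambda_{\min}}}.$$

The minimum cut $\kappa(\lambda)$ satisfies $\lambda_{\min}\le\kappa(\lambda)\le\lambda_s$. If $\kappa(\lambda)>0$, then $\eta_a(\lambda)=\lambda_a/\lambda_{a^-}$ defines an irreducible chain. Through this map we regard functions of $\eta$ as functions of $\lambda$.

For irreducible $\eta$, let $\mu_s$ be the stationary probabilities and $f_a=\mu_{a^-}\eta_a$ the stationary flow. Without an argument, $\kappa$ means $\kappa(f)$. With $F=\prod_s\mu_s^{k/2}$, the Jeffreys prior is [13]

$$w_J(\eta)=\frac F{C_J}\prod_a\eta_a^{-1/2},\qquad C_J=\int_HF\prod_a\eta_a^{-1/2}\,d\eta .$$

We write $E_J$ for expectation under $w_J$. An edge is *removable* if the graph stays strongly connected without it. The area of the boundary of $H$ in the Fisher metric is

$$C_\partial\stackrel{\rm def}{=}\sum_{a\ \rm removable}\ \int_{\{\eta_a=0\}}\frac F{\sqrt{\mu_{a^-}}}\prod_{a'\ne a}\eta_{a'}^{-1/2}\,d\eta .$$

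On each simplex, $d\eta$ is Lebesgue measure in all coordinates but one. On a single point it is the unit mass.

Let $T_{ts}$ be the expected hitting time of $s$ from $t$, with $T_{ss}=0$. Define

$$\varphi_t=\frac k2\sum_sT_{ts},\qquad G_t=\max_r\varphi_r-\varphi_t,\qquad \bar G=\sum_t\mu_tG_t,\qquad C_G=E_J\bar G .$$

A *bottleneck* is a partition of $\mathcal S$ into two strongly connected parts with exactly one edge in each direction between them. A single state counts as strongly connected. The model is *regular* if it has no bottleneck and, in the case $k=1$, at least two edges end at every state.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the model and on any fixed exponents.

## 3 Results

### 3.1 Minimax Regret

Put $\omega(t)=(t/\sin t)\exp(1-t\cot t)$ for $0<t<\pi$. For a number $\lambda>0$ define

$$g(\lambda)=\frac1\pi\int_0^\pi\omega(t)e^{-\lambda(\omega(t)-1)}dt,\qquad\gamma(\lambda)=\sqrt{2\pi\lambda}\,g(\lambda).$$

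The function $\gamma$ tends to $1$ at infinity and is large near $0$. For a vector $\lambda$, with $\partial_a=\partial/\partial\lambda_a$ and $c_k=(3k^2-1)/24$, define

$$b(\lambda)=\sum_a\frac{\partial_aF+\lambda_a\partial_a^2F}{2F}-\sum_s\frac{c_k}{\lambda_s},\qquad\beta(\eta)=G_{s_0}(\eta)-b(f(\eta)).$$

Let $\chi$ be the indicator of $\{n\kappa\ge1\}$. Our prior is

$$w_n(\eta)\ \propto\ w_J(\eta)\Big(\chi\,e^{\beta/n}\prod_a\gamma(nf_a)+A\,\epsilon(nf)\Big), \tag{2}$$

where $A$ is a sufficiently large constant depending only on the model. Let $m_n$ be the mixture with respect to $w_n$.

**Theorem 1** *The constant $C_\partial$ is finite, and both $\bar r(m_n)$ and $\bar r_n$ equal*

$$\frac D2\log\frac n{2\pi}+\log C_J+\frac{\sqrt{2\pi}}3\,\frac{C_\partial}{C_J}\,\frac1{\sqrt n}+O\Big(\frac{\log^2n}n\Big). \tag{3}$$

*For a regular model the remainder is $O(1/n)$.*

The proof is given in Section 5.

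**Remark 1:** Every FSMX model has a loop, and loops are removable. Hence $C_\partial>0$, and the remainder in (1) for the minimax regret has exact order $n^{-1/2}$. For a single state, the third term of (3) reduces to the known one in [10].

**Remark 2:** The prior of [13] is $(1-\varepsilon_n)w_J+\varepsilon_nw_{(\alpha)}$, where $w_{(\alpha)}$ is a product of Dirichlet($\alpha$) densities and $0<\alpha<1/2$ is fixed. It cannot attain (3). Take sequences which omit one loop and whose other counts are proportional to $n$. By Stirling's formula, the Jeffreys mixture gives them asymptotically $1/\sqrt2$ times the probability required by (1). The Dirichlet mixture gives $O(n^{1/2-\alpha})$ times that probability. So (1) forces $\varepsilon_n\ge cn^{\alpha-1/2}$. Laplace's method at an interior point where $w_{(\alpha)}<w_J$ then shows that the remainder in (1) is at least $cn^{\alpha-1/2}$.

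**Remark 3:** If $G_{s_0}$ is replaced by $\max_sG_s$, the prior no longer depends on $s_0$, and Theorem 1 still holds. Indeed, the right side of (2) only increases, and the evaluation (15) of its integral is unchanged.

### 3.2 The Best Bayes Mixture

For a probability measure $w$ on $H$, let $m_w=\int p(\cdot|\eta)\,w(d\eta)$. Define

$$\Delta_n\stackrel{\rm def}{=}\inf_w\bar r(m_w)-\bar r_n .$$

The infimum is over all priors, which may depend on $n$ and $s_0$.

**Theorem 2** *Each of $\Delta_n$ and $\bar r(m_n)-\bar r_n$ behaves as follows as $n\to\infty$.*

1. *If the model has a bottleneck, it is $\asymp(\log n)/n$.*
2. *If the model has no bottleneck, it is $\asymp1/n$.*
3. *If the model is regular, it equals $(C_G+o(1))/n$, and $0<C_G<\infty$.*

## 4 Examples

**FSMX models with at least three symbols.** These are all regular. Suppose there were a bottleneck, and choose a symbol which labels neither crossing edge. Reading it $d$ times never changes sides, but it sends all states to the same state. This is a contradiction. Thus (3) holds with remainder $O(1/n)$, and $\Delta_n\sim C_G/n$.

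**Binary Markov chains of order $d\ge1$.** The state $0^d$ and its complement form a bottleneck. The complement is strongly connected because the edge from $10^{d-1}$ to $0^{d-1}1$ bypasses $0^d$. Thus $\Delta_n\asymp(\log n)/n$.

For $d=1$, let $u$ and $v$ be the two switching probabilities. The removable edges are the two loops, and

$$C_J=\int_0^1\!\!\int_0^1\frac{du\,dv}{(u+v)\sqrt{(1-u)(1-v)}}=3.6638\ldots,\qquad C_\partial=2\int_0^1\frac{dv}{\sqrt{v(1-v^2)}}=5.2441\ldots$$

These are four times Catalan's constant and twice the lemniscate constant. The third term of (3) is $(1.1959\ldots)/\sqrt n$. Here $\bar G=|u-v|/(2(u+v)\max\{u,v\})$, whose Jeffreys integral diverges logarithmically at $u=v=0$.

## 5 Proofs of Theorems 1 and 2

Put $V_n=C_J(n/2\pi)^{D/2}$ and

$$W_1=V_nw_J\,\chi e^{\beta/n}\prod_a\gamma(nf_a),\qquad W_2=AV_nw_J\,\epsilon(nf).$$

Let $M_i(x^n)=\int p(x^n|\eta)W_i\,d\eta$ and $Z_n=\int(W_1+W_2)\,d\eta$, so that $m_n=(M_1+M_2)/Z_n$. For a sequence with counts $N$, write $K=\kappa(N)$.

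Everything rests on the following form of Laplace integration. It allows counts equal to zero and needs only that the minimum cut is large.

**Lemma 1** *There is a constant $K_0$ such that, uniformly over all $n$ and all $x^n$ with $K\ge K_0$,*

$$\frac{M_1(x^n)}{\hat p(x^n)}=1+\frac{G_{s_n}(\hat\eta)}n+O(\epsilon(N)), \tag{4}$$

*and $G_{s_n}(\hat\eta)/n=O(1/K)$.*

We prove it in Section 5.1, after two propositions. Section 5.2 evaluates the integrals near the boundary. Sections 5.3 and 5.4 give the upper and lower bounds.

### 5.1 Uniform Laplace Integration

Let $h(j)=(j/e)^j$ with $h(0)=1$. Put $\bar\gamma(\lambda)=\gamma(\lambda)/(1+\lambda)$ and $\ell(\lambda)=\lambda\gamma'(\lambda)/\gamma(\lambda)$.

**Proposition 1**

*(a) $\int_0^\infty\lambda^je^{-\lambda}g(\lambda)\,d\lambda=h(j)$ for $j=0,1,\dots$*

*(b) $|\gamma-1|\le C\bar\gamma$, $\ \int_0^\infty\bar\gamma\lambda^{-1/2}d\lambda<\infty$, and $|\ell|+|\lambda\ell'|\le C/(1+\lambda)$.*

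*(c) $\int_0^\infty(\gamma-1)\lambda^{-1/2}d\lambda=\sqrt{2\pi}/3$.*

*(d) Let $\Lambda$ have density $\lambda^je^{-\lambda}g(\lambda)/h(j)$. Then*

$$E(\Lambda-j)=\tfrac12+O\big(\tfrac1{1+j}\big),\qquad E(\Lambda-j)^2=j+O(1).$$

*For each fixed $\alpha\ge1$, the $L^\alpha$ norms of $\Lambda-j$ and $(1+\Lambda)^{-1}$ are $O(\sqrt{1+j})$ and $O(1/(1+j))$, and that of $j/\Lambda$ is bounded for large $j$. For $j\ge1$, $E|\log(\Lambda/j)|=O(j^{-1/2})$.*

**Proof:** (a) Integration over $\lambda$ gives $(j!/\pi)\int_0^\pi\omega^{-j}dt$. This equals $h(j)$ by the Nuttall–Bouwkamp formula [3, 7],

$$\int_0^\pi\Big(\frac{\sin t}te^{t\cot t}\Big)^jdt=\frac{\pi j^j}{j!}.$$

(b) We have $(\log\omega)'=((1-t\cot t)^2+t^2)/t>0$ and $\omega=1+t^2/2+O(t^4)$. By Watson's lemma, $g,g',g''$ equal the corresponding derivatives of $(2\pi\lambda)^{-1/2}$ up to factors $1+O(1/\lambda)$. This gives the claims on $[1,\infty)$.

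Next let $Y=\log\omega(t)$ with $t$ uniform on $(0,\pi)$. As $t\to\pi$, $Y\sim\pi/(\pi-t)$ and $dY/dt\sim\pi/(\pi-t)^2$. So $Y$ has density $\asymp y^{-2}$ for $y\ge1$. We have $\lambda e^{-\lambda}g(\lambda)=E\psi(Y+\log\lambda)$, where $\psi(u)=\exp(u-e^u)\le e^{-|u|}$. Hence

$$g(\lambda)\asymp\lambda^{-1}(1+|\log\lambda|)^{-2}\qquad(0<\lambda\le1).$$

The definition of $g$ gives $\lambda^i|g^{(i)}(\lambda)|\le Cg(\lambda/2)\le Cg(\lambda)$ for $i=1,2$. The claims on $(0,1]$ follow.

(c) The tree function $\mathsf t$ satisfies $\sum_{j\ge0}j^jy^j/j!=1/(1-\mathsf t(y))$ and $1-\mathsf t((1-u)/e)=\sqrt{2u}-2u/3+O(u^{3/2})$ [5]. By (a),

$$\int_0^\infty e^{-u\lambda}g(\lambda)\,d\lambda=\sum_j\frac{h(j)(1-u)^j}{j!}=\frac1{\sqrt{2u}}+\frac13+O(\sqrt u).$$

Subtract $\int e^{-u\lambda}(2\pi\lambda)^{-1/2}d\lambda=(2u)^{-1/2}$ and let $u\downarrow0$, using (b) for domination.

(d) The first two formulas follow from $E\Lambda^i=h(j+i)/h(j)$ and $h(j+1)/h(j)=j+\frac12+O(1/(1+j))$. Since $g\le C(\lambda^{-1/2}+\lambda^{-1})$, for $j\ge1$ the density of $\Lambda$ is at most a constant times the sum of the gamma densities with shapes $j+\frac12$ and $j$. The other bounds hold for these densities. For $j=0$ the asserted bounds only require finite moments. **Q.E.D.**

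By (b), for all real $\zeta$,

$$\frac{\gamma(\lambda e^\zeta)}{\gamma(\lambda)}\le e^{C|\zeta|},\qquad\frac{\gamma(\lambda e^\zeta)}{\gamma(\lambda)}=1+\ell(\lambda)\zeta+O\Big(\frac{\zeta^2e^{C|\zeta|}}{1+\lambda}\Big). \tag{5}$$

We turn to the stationary probabilities. As in [13], we express them by cofactors, but we measure their sensitivity by the minimum cut. Define the matrix $L(\lambda)$ by

$$(L(\lambda)\phi)_s=\sum_{a^-=s}\lambda_a(\phi_s-\phi_{a^+}),$$

and let $L_s$ be $L$ without row and column $s$. Put $P_s=\lambda_s\det L_s$ and $P=\sum_sP_s$. By the matrix tree theorem [4], $\mu_s=P_s/P$, and each $P_s$ is a homogeneous polynomial with nonnegative coefficients, of degree at most one in each variable. Below, $Q$ denotes $P$ or one of the $P_s$.

The entries of the adjugate of $L_s$ also have nonnegative coefficients [4]. First-step analysis and the mean return time $1/\mu_s$ give

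$$L(f)\,T_{\cdot s}=\mu-\mathbf 1_s,\qquad L(f)\,\varphi=\tfrac k2(q\mu-\mathbf 1). \tag{6}$$

Thus $\mu_s$, $f_a$ and $T_{ts}$ are *subtraction-free* functions of $\lambda$, that is, ratios of polynomials with nonnegative coefficients. If every variable is multiplied by a factor in $[e^{-y},e^y]$, such a function is multiplied by a factor in $[e^{-Cy},e^{Cy}]$. For $\mu$, this kind of bound is due to O'Cinneide [8].

**Proposition 2** *Let $\eta\in H$ be irreducible, with flow $f$.*

*(a) If $r$ and $s$ are joined, ignoring directions, by a path of edges with $f_a\ge y>0$, then $T_{rs}\le C/y$. In all cases $T_{rs}\le C/\kappa$.*

*(b) $Q(2f+\kappa\mathbf 1)\le CQ(f)$. Consequently $Q(\lambda)/Q(f)$ is a polynomial in $z_a=(\lambda_a-f_a)/(f_a+\kappa)$ with constant term $1$ and coefficients in $[0,C]$.*

*(c) If $\lambda\ge0$ and $|z|\le c$, then $\mu_s(\lambda)$, $f_a(\lambda)$ and $\kappa(f(\lambda))$ equal $\mu_s$, $\lambda_a$ and $\kappa$, respectively, up to factors $1+O(|z|)$.*

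**Proof:** Inflow equals outflow at each state. So, under the hypothesis of (a), every $\phi$ with $\phi_s=0$ satisfies

$$\phi^{\mathsf T}L(f)\phi=\tfrac12\sum_af_a(\phi_{a^-}-\phi_{a^+})^2\ge cy\phi_r^2 .$$

Every cut contains an edge with $f_a\ge\kappa/(q(k+1))$, so this value of $y$ is admissible for all $r$. In particular $\|L_s(f)^{-1}\|\le C/\kappa$.

For $r\ne s$, let $\psi$ solve $L_s^{\mathsf T}\psi=\mathbf 1_r$, with $\psi_s=0$. Then $\psi_r=\psi^{\mathsf T}L\psi\ge cy\psi_r^2$, so $0\le\psi_r\le C/y$. Off $\{r,s\}$, $\psi$ is harmonic for the reversed chain, so $\psi\le\psi_r$. By (6), $T_{rs}=\psi^{\mathsf T}\mu\le C/y$. This proves (a).

Next,

$$\frac{\det L_s(f+\kappa\mathbf 1)}{\det L_s(f)}=\det\big(I+\kappa L_s(f)^{-1}L_s(\mathbf 1)\big)\le C.$$

Together with $f_s\ge\kappa$ and homogeneity, this gives the inequality in (b). The coefficients in $z$ are nonnegative, and their sum is $Q(2f+\kappa\mathbf 1)/Q(f)$.

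For (c), the claim on $\mu_s$ follows from (b). Every row sum and every cut of $\lambda$ is $1+O(|z|)$ times that of $f$, because the latter is at least $\kappa$. Now use $f_a(\lambda)=\mu_s(\lambda)\lambda_a/\lambda_s$ with $s=a^-$. **Q.E.D.**

Since $F=\prod_s(P_s/P)^{k/2}$ and $\partial_a^2Q=0$, the function $b$ is a fixed linear combination of the subtraction-free functions

$$\frac1{\lambda_s},\qquad\frac{\partial_aQ}Q,\qquad\lambda_a\frac{\partial_aQ}Q\,\frac{\partial_aQ'}{Q'}, \tag{7}$$

where $Q'$ ranges over the same polynomials as $Q$. At $\lambda=f$, part (b) gives $\partial_aQ/Q\le C/(f_a+\kappa)$. So each of these functions is $O(1/\kappa)$, and $|\beta|\le C/\kappa$.

**Proof of Lemma 1:** Write $\epsilon=\epsilon(N)$. Since $n_{\min}\le K$, we have $K^{-3/2}=O(\epsilon)$. Also $n_s\ge K$ for all $s$.

*Step 1: a representation.* Let $\Lambda_a$ be independent, with the law of Proposition 1(d) for $j=n_a$, and let $\eta=\eta(\Lambda)$. Substitute $\Lambda_a=r\eta_a$ in each row. Since $\hat p=\prod_ah(n_a)/\prod_sh(n_s)$, the density of $\eta$ is

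$$\frac{p(x^n|\eta)}{\hat p(x^n)}\prod_s\frac1{h(n_s)}\int_0^\infty r^{n_s+k}e^{-r}\prod_{a^-=s}g(r\eta_a)\,dr .$$

The factor with index $s$ equals

$$\frac{\Gamma(n_s+\frac{k+1}2)}{(2\pi)^{(k+1)/2}h(n_s)}\;E_\zeta\prod_{a^-=s}\frac{\gamma(n_se^\zeta\eta_a)}{\sqrt{\eta_a}},$$

where $n_se^\zeta$ is gamma distributed with shape $n_s+(k+1)/2$. By Stirling's formula the prefactor is $(n_s/2\pi)^{k/2}(1+c_k/n_s+O(n_s^{-2}))$. Both $E\zeta$ and $E\zeta^2e^{C|\zeta|}$ are $O(1/n_s)$. Put $\sigma=\sum_a(1+n_{a^-}\eta_a)^{-1}$, and note that $\sigma\ge1/(1+n_s)$. By (5), replacing $\zeta$ by $0$ changes the expectation by a factor $1+O(\sigma/K)$.

Dividing $pW_1/\hat p$ by the density of $\eta$, we obtain

$$M_1/\hat p=E[\chi X_0X_1X_2X_3], \tag{8}$$

where, with $\xi_s=\log(n\mu_s(\eta)/n_s)$,

$$X_0=e^{\beta(\eta)/n},\qquad X_1=1-\sum_s\frac{c_k}{n_s}+O(\sigma/K),$$

$$X_2=\exp\Big(\frac k2\sum_s\xi_s\Big),\qquad X_3=\prod_a\frac{\gamma(n_{a^-}\eta_ae^{\xi_{a^-}})}{\gamma(n_{a^-}\eta_a)} .$$

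*Step 2: localization.* Add to $N$ a shortest path from $s_n$ to $s_0$. After normalization the resulting counts form a stationary flow. Proposition 2(c) at this flow gives

$$n\mu_s(\hat\eta)=n_s(1+O(1/K)),\qquad nf_a(\hat\eta)=n_a(1+O(1/K)). \tag{9}$$

Hence $T_{ts}(\hat\eta)=O(n/K)$, which proves the last assertion of the lemma. By (9), monotonicity and homogeneity, Proposition 2(b) also holds with $(N,K)$ in place of $(f,\kappa)$.

Put $z_a=(\Lambda_a-n_a)/(n_a+K)$ and $\delta=|z|+1/K$. Each fixed $L^\alpha$ norm of $\delta$ is $O(K^{-1/2})$. So the event $\Omega=\{|z|\le c\}$ fails with probability $O(K^{-4})$.

We show that the complement of $\Omega$ contributes $O(K^{-2})$ to (8). The integrand is at most $Ce^{C|\xi|}$. By (9) and the Cauchy–Schwarz inequality, it suffices to bound fixed positive and negative moments of $Q(\Lambda)/Q(N)$. The positive moments are bounded by Proposition 2(b). For the negative moments, take the largest monomial of $Q$ at $N$. Each of its variables satisfies

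$$c\le n_a\,\partial_aQ(N)/Q(N)\le Cn_a/K.$$

Thus $Q(\Lambda)/Q(N)\ge c\prod(\Lambda_a/n_a)$, a product over some edges with $n_a\ge cK$. Proposition 1(d) applies if $K_0$ is large.

On $\Omega$, Proposition 2(c) at the same flow as before gives

$$nf_a(\eta)=\Lambda_a(1+O(\delta)),\qquad n_{a^-}\eta_a=\Lambda_a(1+O(\delta)),\qquad n\kappa\asymp K. \tag{10}$$

In particular $\chi=1$, and $\sigma\mathbf 1_\Omega$ has $L^2$ norm $O(1/(1+n_{\min}))$. On $\Omega$ we have

$$X_0-1,\ X_1-1=O(1/K),\qquad X_2-1=O(\delta),\qquad X_3-1=O(\sigma\delta).$$

Therefore $\prod_iX_i=1+\sum_i(X_i-1)+O(\delta/K+\sigma\delta^2)$, and the last term has mean $O(\epsilon)$.

*Step 3: the four means.* Expectations of $X_i-1$ are now taken over $\Omega$. This restriction changes the moments of $z$ used below by $O(K^{-2})$. Directly,

$$E(X_1-1)=-\sum_sc_k/n_s+O(\epsilon).$$

For $X_3$, (5) and (10) give

$$X_3-1=\sum_a\ell(\Lambda_a)\xi_{a^-}+O(\sigma\delta^2).$$

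Each $\xi_s$ is a linear form in $z$ with bounded coefficients, plus $O(1/K+\delta^2)$. For $a'\ne a$, independence gives $E[\ell(\Lambda_a)z_{a'}]=O(1/((1+n_a)K))$. For $a'=a$, the Cauchy–Schwarz inequality gives $O(1/(\sqrt{1+n_a}\,K))$. Hence $E(X_3-1)=O(\epsilon)$.

For $X_0$, recall that $\beta/n=G_{s_0}(\eta)/n-b(nf)$. The functions (7) and $T_{ts}/n$ are $O(1/K)$ both at $nf$ and at $N$. If $n_{\min}\ge1$, their values at these two points differ by $O(K^{-1}\max_a|\log(nf_a/n_a)|)$, because they are subtraction-free. This has mean $O(\epsilon)$ by (10) and Proposition 1(d). If $n_{\min}=0$, then $1/K=O(\epsilon)$ already. In both cases

$$E(X_0-1)=G_{s_0}(\hat\eta)/n-b(N)+O(\epsilon).$$

Finally,

$$X_2=\frac{F(\Lambda)}{F(N)}\prod_s\Big(\frac{n\mu_s(\hat\eta)}{n_s}\Big)^{k/2}.$$

The first factor has bounded derivatives in $z$ up to order three on $\Omega$. By Taylor's theorem and Proposition 1(d), its mean is

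$$1+\sum_a\frac{\partial_aF+n_a\partial_a^2F}{2F}(N)+O(\epsilon).$$

For the second factor, sum $T_{a^-s}-T_{a^+s}$ along the path of $x^n$ and use (6) at $\hat\eta$. This gives the identity

$$n_s/\mu_s(\hat\eta)=n+T_{s_ns}(\hat\eta)-T_{s_0s}(\hat\eta). \tag{11}$$

So the second factor is $1+(G_{s_n}(\hat\eta)-G_{s_0}(\hat\eta))/n+O(K^{-2})$. By the definition of $b$, the four means add up to $G_{s_n}(\hat\eta)/n+O(\epsilon)$. **Q.E.D.**

We also need a rough bound which holds for every sequence.

**Lemma 2** *For each $x^n$ there is a set $B(x^n)\subset H$ on which $nf_a\asymp1+n_a$ for all $a$, and such that*

$$V_n\int_{B(x^n)}p(x^n|\eta)w_J(\eta)\,d\eta\ge c\,\hat p(x^n).$$

*On this set $n\kappa\asymp1+K$ and $\epsilon(nf)\asymp\epsilon(N)$.*

**Proof:** By the Dirichlet integral and Stirling's formula, the measure $p(x^n|\eta)\prod_a\eta_a^{-1/2}d\eta$ has mass $\asymp\hat p\prod_s(1+n_s)^{-k/2}$. After normalization it is the law of $\eta(Y)$, where the $Y_a$ are independent gamma variables with shapes $n_a+\frac12$. With probability at least $1/2$, all $Y_a/(1+n_a)$ lie in a fixed interval $[c,C]$. Let $B(x^n)$ be the image of this event.

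Extend the path of $x^n$, by a bounded number of steps, to a closed walk using every edge. Its counts $N'$ satisfy $n'_a\asymp1+n_a$ and are proportional to a stationary flow. Since $f$ is subtraction-free, $nf_a(Y)\asymp nf_a(N')\asymp1+n_a$. Hence $n^{D/2}F\asymp\prod_s(1+n_s)^{k/2}$ on $B(x^n)$, and the claims follow. **Q.E.D.**

### 5.2 Integrals near the Boundary

Define

$$\rho_n=E_J\frac1{\sqrt{n\kappa(1+n\kappa)}},\qquad\Theta=\sum_t\mu_tT_{rt}.$$

By (6), $\Theta$ does not depend on $r$. It is Kemeny's constant [1], and $\Theta\le C/\kappa$. The triangle inequality for hitting times gives $G_t\le C\sum_rT_{rt}$, so $\bar G\le C\Theta$.

**Lemma 3**

*(a) $\rho_n$ is finite, and $\rho_n=O(n^{-1}\log^2n)$.*

*(b) $nE_J\epsilon(nf)+E_J\chi\Theta$ is $O(\log n)$. It is $O(1)$ if there is no bottleneck.*

*(c) For a regular model $E_J\kappa^{-1}<\infty$. Hence $\rho_n=O(1/n)$, $nE_J\epsilon(nf)\to0$ and $C_G<\infty$.*

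*(d) $C_G>0$. If there is a bottleneck, then $E_J[\bar G;f_{\min}\ge y]\ge c\log(1/y)$ for small $y$.*

**Proof:** At each state, call one most probable outgoing edge *major* and the other $k$ edges *minor*. Put $u_a=-\log f_a$ and $l=-\log\kappa$. Let $u_1\ge u_2\ge u_3$ be the three largest values of $u_a$ over minor edges, with $u_3=0$ if $D=2$. Then $u_1=-\log f_{\min}$.

Use as coordinates the log-odds $\theta_a$ of each minor edge against the major edge at its state. Then

$$C_Jw_J\,d\eta=F\prod_a\eta_a^{1/2}d\theta\le\prod_{a\ \rm minor}f_a^{1/2}\,d\theta .$$

Partition the interior of $H$ into cells according to the major edges and the integer parts of all $u_a$. Each $\theta_a$ is a difference of two of the $u_a$, so each cell has bounded $\theta$-volume. Its Jeffreys probability is therefore at most

$$C\exp(-(u_1+u_2+u_3)/2). \tag{12}$$

The number of cells with $u_1\le j$ is polynomial in $j$. Since $u_3-(u_1+u_2+u_3)/2\le-u_1/2$, we get $E_Je^{u_3}<\infty$. Thus $1/\kappa$ is integrable on $\{l\le u_3\}$. This region contributes $O(1/n)$ in (a) and $O(1)$ in (b).

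*Structure of the region $l>u_3$.* Let $(U_1,U_2)$ be a minimum cut. It carries flow $\kappa$ in each direction. Call a state *thin* if it has an outgoing edge with $f_a\le\kappa$; it then has a minor such edge. Each side contains a thin state, and at most two minor edges have flow at most $\kappa$. So there are exactly two thin states, $t_1\in U_1$ and $t_2\in U_2$, each with exactly one such minor edge. All edges leaving $U_i$ start at $t_i$. All edges starting at other states have flow at least $e^{-u_3}>\kappa$.

Each $U_i$ is strongly connected. Otherwise it has a nonempty proper subset $U$ with no edge to $U_i\setminus U$. Then $t_i\in U$, and the flow out of $U$ is $\kappa$. Some edge must lead from $U_i\setminus U$ into $U$. Its flow is at most $\kappa$, which gives a third thin state.

It follows that $\mu_{t_i}\ge e^{-u_3}$ whenever $|U_i|\ge2$. Label the sides so that $\mu_{t_1}\le\mu_{t_2}$. Then $\mu_{t_2}\ge\min\{1/2,e^{-u_3}\}$. Put $v=-\log\mu_{t_1}\in[0,l]$. The major edge of $t_1$ has $u_a=v+O(1)$. Apart from it and the two edges giving $u_1,u_2$, every edge has $u_a\le u_3+C$. Summing (12) over $u_1,u_2\ge i$ and over the remaining coordinates gives

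$$E_J\big[e^{(u_1-l)/4};\ l>u_3,\ \lfloor l\rfloor=i,\ \lfloor v\rfloor=j\big]\le Ce^{-i}\qquad(0\le j\le i). \tag{13}$$

On the part where $|U_1|\ge2$ we have $u_3\ge v$, and the bound gains a factor $e^{-j/4}$.

Suppose that the cut is not a bottleneck. Then two edges cross it from one $t_i$. One of them must be major, so all edges at $t_i$ have flow at most $\kappa$. Hence $k=1$ and $\mu_{t_i}=\kappa$. Consequently $\mu_{t_1}=\kappa$, $v=l$, $U_1=\{t_1\}$, and $t_1$ has no loop. If both edges of $t_2$ ended at $t_1$, we would likewise get $U_2=\{t_2\}$, and the graph would have period two. So exactly one edge ends at $t_1$.

Thus, when the model has no bottleneck, only $j=i$ occurs in (13). When it is regular, the region $l>u_3$ is empty. This proves (c), the limit following by dominated convergence.

*Proof of (a) and (b).* By (13), the region $l>u_3$ contributes to $\rho_n$ at most

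$$C\sum_i(1+i)e^{-i}\min\{e^i/n,\ (e^i/n)^{1/2}\}=O(n^{-1}\log^2n).$$

Next, $\epsilon(nf)\le(1+n\kappa)^{-5/4}e^{(u_1-l)/4}$. So the contribution to $E_J\epsilon(nf)$ is at most

$$C\sum_i(1+i)e^{-i}(1+ne^{-i})^{-5/4}=O(n^{-1}\log n).$$

Without a bottleneck the factor $1+i$ is absent, and the sum is $O(1/n)$.

Every other state of $U_i$ reaches $t_i$ along edges of flow at least $e^{-u_3}$. Apply Proposition 2(a) to $\Theta=\sum_{r,t}\mu_r\mu_tT_{rt}$, separating pairs on the same side from pairs on opposite sides. This gives

$$\Theta\le Ce^{u_3}+C\mu(U_1)e^l .$$

The first term is integrable. For the second, either $\mu(U_1)=e^{-v}$ or (13) has the extra factor $e^{-j/4}$. So it contributes to $E_J\chi\Theta$ at most $C\sum_{i\le\log n}\sum_je^{-j/4}$. This is $O(\log n)$, and it is $O(1)$ if only $j=i$ occurs.

*Proof of (d).* If $C_G=0$, then $\varphi_t$ is independent of $t$ for every interior $\eta$, and (6) shows that $\mu$ is always uniform. The uniform flow on a simple cycle is a limit of positive stationary flows. So every simple cycle would have length $q$, which contradicts aperiodicity.

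Now let $(U_1,U_2)$ be a bottleneck, and let $a_i$ be the edge leaving $U_i$. For a constant $R$ and small $u$, consider the region where $\eta_{a_2}=u$, $\eta_{a_1}\in[Ru,2Ru]$, and all other $\eta_a\ge1/(2k+2)$. Within each side the $\mu_s$ are comparable, with constants independent of $R$. Since $f_{a_1}=f_{a_2}$, we can fix $R$ so that $\mu(U_1)\le1/(2q)$. Then all $\mu_s\ge c$ and $f_{\min}\ge cu$. Summing (6) over $U_1$ gives

$$f_{a_1}\big(\varphi_{a_2^+}-\varphi_{a_1^+}\big)=\tfrac k2\big(q\mu(U_1)-|U_1|\big)\le-\tfrac k4 .$$

So $\bar G\ge c/u$. Also $w_J\ge c/u$, and $\eta_{a_1}$ ranges over an interval of length $Ru$. The integral is thus at least $c\int_{Cy}^cdu/u$. **Q.E.D.**

**Lemma 4** *For every set $I$ of edges and every fixed $\alpha\ge0$,*

$$\text{(a)}\qquad E_J\Big[\chi(n\kappa)^{-\alpha}\prod_{a\in I}\bar\gamma(nf_a)\Big]\le C\,E_J(1+n\kappa)^{-\alpha-|I|/2}.$$

*Moreover, $C_\partial<\infty$ and*

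$$\text{(b)}\qquad\sum_aE_J\big[\chi(\gamma(nf_a)-1)\big]=\frac{\sqrt{2\pi}\,C_\partial}{3C_J\sqrt n}+O(\rho_n).$$

**Proof:** Describe $\eta$ by $y=(\eta_a)_{a\in I}$ and by the parameter $\eta^0$ obtained by deleting the edges of $I$ and renormalizing the rows. A superscript $0$ denotes evaluation at $\eta^0$. Put

$$\vartheta=\max_{a\in I}f_a/\kappa,\qquad\vartheta^0=\max_{a\in I}\mu^0_{a^-}y_a/\kappa^0 .$$

For a small constant $c_0$, let $\mathcal R$ be the set where $\eta^0$ is defined and irreducible and $\vartheta^0\le c_0$. Its fibre over $\eta^0$ is the box $0<y_a\le c_0\kappa^0/\mu^0_{a^-}$.

Apply Proposition 2(c) at $f^0$, giving each $a\in I$ the weight $\mu^0_{a^-}y_a/(1-\sum y_{a'})$, where the sum is over the edges of $I$ in the same row. The resulting vector has parameter $\eta$. So, on $\mathcal R$,

$$\frac{\mu_s}{\mu_s^0},\ \frac\kappa{\kappa^0}=1+O(\vartheta^0),\qquad w_J\,d\eta=(1+O(\vartheta^0))\,\pi_I(d\eta^0)\prod_{a\in I}\frac{dy_a}{\sqrt{y_a}}, \tag{14}$$

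where $\pi_I(d\eta^0)=C_J^{-1}F^0\prod_{a\notin I}(\eta_a^0)^{-1/2}d\eta^0$. Conversely, Proposition 2(c) at $f$, with the weights in $I$ set to zero, shows that the two ratios are $1+O(\vartheta)$ for small $\vartheta$. Choose $c_0$ so that they lie in $[1/2,2]$ in both cases. Then $\{\vartheta\le c_0/4\}\subset\mathcal R$.

(a) The case $I=\emptyset$ is clear. If $\chi=1$ and $f_a>c_0\kappa/4$, then $\bar\gamma(nf_a)\le C(n\kappa)^{-1/2}$. By induction on $|I|$, it therefore suffices to integrate over $\mathcal R$. There $\chi=1$ implies $n\kappa^0\ge1/2$. By (5), (14) and Proposition 1(b), the fibre integral on the left is at most

$$C(n\kappa^0)^{-\alpha}\prod_{a\in I}(n\mu^0_{a^-})^{-1/2}.$$

The integral on the right over the same fibre is at least

$$c\,(n\kappa^0)^{-\alpha-|I|/2}\prod_{a\in I}(\kappa^0/\mu^0_{a^-})^{1/2}.$$

These agree up to a constant.

(b) Take $I=\{a\}$ and $s=a^-$. Outside $\mathcal R$, the integrand is $O(\chi/(n\kappa))$, whose mean is $O(\rho_n)$. This settles the edges which are not removable, since $\mathcal R$ is then empty. On $\mathcal R\cap\{n\kappa^0<2\}$ we have $n\kappa<4$, so the contribution is $O(\rho_n)$ by (a) with $\alpha=1$.

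On $\mathcal R'=\mathcal R\cap\{n\kappa^0\ge2\}$ we have $\chi=1$. Substitute $\lambda=n\mu^0_sy_a$, so that $\vartheta^0=\lambda/(n\kappa^0)$. By (5) and (14), the fibre integral is

$$\frac1{\sqrt{n\mu_s^0}}\int_0^{c_0n\kappa^0}\Big(\gamma(\lambda)-1+O\Big(\frac{\lambda\bar\gamma(\lambda)}{n\kappa^0}\Big)\Big)\frac{d\lambda}{\sqrt\lambda}
=\frac1{\sqrt{n\mu_s^0}}\Big(\frac{\sqrt{2\pi}}3+O\Big(\frac1{\sqrt{1+n\kappa^0}}\Big)\Big).$$

The right side is also a valid expression for the empty fibres of $\mathcal R'$, where $n\kappa^0<2$.

By (14), the integral of the integrand of $\rho_n$ over a fibre of $\mathcal R$ is $\asymp(n\mu_s^0)^{-1/2}(1+n\kappa^0)^{-1/2}$. So the error integrates to $O(\rho_n)$ against $\pi_I$. The case $n=1$ of this comparison shows that $C_\partial<\infty$. Integrating the main term and summing over $a$ gives (b). **Q.E.D.**

### 5.3 Upper Bounds and Proof of Theorem 1

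Increase $K_0$, if necessary, so that $\chi=1$ on $B(x^n)$ whenever $K\ge K_0$. Lemma 2 gives $M_2\ge cA\,\epsilon(N)\hat p$ for every sequence. If $K\ge K_0$, Lemma 1 and $G_t\ge0$ give $M_1\ge(1-C\epsilon(N))\hat p$. If $K<K_0$, then $\epsilon(N)\ge c$. So for large $A$ we have $M_1+M_2\ge\hat p$ everywhere, and

$$\log S_n=\bar r_n\le\bar r(m_n)\le\log Z_n .$$

We first evaluate $Z_n$. Where $\chi=1$ we have $e^{\beta/n}=1+O(1/(n\kappa))$. Expand

$$\prod_a\gamma(nf_a)=\sum_I\prod_{a\in I}(\gamma(nf_a)-1).$$

By Lemma 4(a), the terms with $|I|\ge2$ and the error from $e^{\beta/n}$ contribute $O(\rho_n)$. Also $E_J(1-\chi)$ and $E_J\epsilon(nf)$ are $O(\rho_n)$. Lemma 4(b) now gives

$$\frac{Z_n}{V_n}=1+\frac{\sqrt{2\pi}\,C_\partial}{3C_J\sqrt n}+O(\rho_n). \tag{15}$$

Next we bound $Z_n-S_n$. All hitting times are $O(1/\kappa)$. So, from any state, a block of $\lceil C/\kappa\rceil$ steps contains a closed walk through all states with probability at least $1/2$. Such a walk crosses every cut in both directions. Hence $P_\eta(K<K_0)\le Ce^{-cn\kappa}$. Lemma 4(a) with $\alpha=2$ gives

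$$\sum_{K<K_0}M_1(x^n)\le CV_nE_J(1+n\kappa)^{-2}\le CV_nE_J\epsilon(nf).$$

Lemma 2 gives $\sum_{x^n}\hat p\,\epsilon(N)\le CV_nE_J\epsilon(nf)$. Summing (4), we obtain

$$Z_n-S_n\le\frac{\Psi_n}n+CV_nE_J\epsilon(nf),\qquad\Psi_n\stackrel{\rm def}{=}\sum_{K\ge K_0}\hat p(x^n)G_{s_n}(\hat\eta). \tag{16}$$

If $n_{\min}=0$, then $G_{s_n}(\hat\eta)\le Cn\epsilon(N)$. If $n_{\min}\ge1$, then $nf_a\asymp n_a$ on $B(x^n)$, and so $G_{s_n}(\hat\eta)\le C\sum_rT_{rs_n}(\eta)$ there. By Lemma 2,

$$\Psi_n/V_n\le CnE_J\epsilon(nf)+CE_J\Big[\chi\sum_{r,t}T_{rt}P_\eta(s_n=t)\Big].$$

Choose a state with stationary probability at least $1/q$. By stationarity, a chain started there is at $t$ with probability at most $q\mu_t$ at every time. That state is reached by time $n$ except with probability $Ce^{-cn\kappa}$. So $P_\eta(s_n=t)\le q\mu_t+Ce^{-cn\kappa}$. Since $\chi e^{-cn\kappa}/\kappa\le Cn\epsilon(nf)$, we get

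$$\Psi_n/V_n\le CnE_J\epsilon(nf)+CE_J\chi\Theta .$$

By (16) and Lemma 3(b), $(Z_n-S_n)/V_n$ is $O(n^{-1}\log n)$, and it is $O(1/n)$ without a bottleneck. Together with (15) and Lemma 3(a), (c), this proves Theorem 1. It also proves the upper bounds in parts 1 and 2 of Theorem 2.

For part 3, let the model be regular and fix $y>0$. By Lemmas 1 and 2, for large $n$ the sequences with $n_{\min}<yn$ contribute to $\Psi_n/V_n$ at most $CE_J[\kappa^{-1};f_{\min}\le Cy]$. This tends to $0$ with $y$.

On the other sequences we have $G_{s_n}(\hat\eta)\le C/y$ and $\hat p\le Z_nm_n$. By (15), $w_n\to w_J$ pointwise in the interior of $H$, and hence in $L^1$. For each interior $\eta$, $\hat\eta\to\eta$ in probability and the law of $s_n$ tends to $\mu$. By Fatou's lemma, the upper limit of the contribution of these sequences is at most $E_J\bar G$. Hence $\limsup\Psi_n/V_n\le C_G$. Now (16) and Lemma 3(c) give

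$$\bar r(m_n)-\bar r_n\le(C_G+o(1))/n .$$

**Q.E.D.**

### 5.4 Lower Bound for Every Prior

Let $\nu=1/(200(d+1))$. We prove

$$n(e^{\Delta_n}-1)\ge(1-o(1))\,E_J[\bar G;\ f_{\min}\ge3n^{-\nu}]-o(1). \tag{17}$$

The expectation increases to $C_G$. So (17), Lemma 3(d) and the upper bounds complete the proof of Theorem 2.

We construct a statistic whose mean is almost zero under every source, but negative under the minimax code. Call a quantity *negligible* if it is smaller than every power of $1/n$, uniformly in $\eta$.

Let $\iota$ be the indicator that every edge occurs at least $n^{1-\nu}$ times in the first $\lfloor n/2\rfloor$ steps. If $\iota=0$, put $\Phi=0$. Otherwise let $\eta'$ be the maximum likelihood estimate from these steps, and let $t^*$ maximize $\varphi_t(\eta')$. With $J=\lfloor n/4\rfloor$, put

$$\Phi=\frac1{\mu_{t^*}(\eta')}\Big(\frac1J\sum_{j=n-J+1}^n\mathbf 1\{s_j=t^*\}-\mathbf 1\{s_n=t^*\}\Big).$$

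Since every $\eta'_a\ge n^{-\nu}$, we have $|\Phi|\le n^{d\nu}\le n^{0.01}$.

If some $\eta_a<n^{-2\nu}$, the count of $a$ is stochastically dominated by a binomial variable with parameters $n$ and $n^{-2\nu}$. Then $P_\eta(\iota=1)$ is negligible.

Suppose instead that all $\eta_a\ge n^{-2\nu}$. Then all $d$-step transition probabilities and all $f_a$ are at least $n^{-0.01}$. After $j$ steps, the chain is within $(1-n^{-0.01})^{\lfloor j/d\rfloor}$ of $\mu$ in total variation. Conditioning on the first half shows that $E_\eta\Phi$ is negligible.

By the same mixing bound, the Doob martingale of an edge count over a time interval has increments $O(n^{0.01})$. The mean of the count is within $O(n^{0.01})$ of $f_a$ times the length of the interval. By Azuma's inequality, outside an event of negligible probability, all such counts are within $n^{0.6}$ of $f_a$ times the length. In that case $\hat\eta$, $\eta'$ and the state frequencies in the last $J$ steps have relative errors $O(n^{-0.39})$. The hitting times are subtraction-free and $O(n^{0.01})$. Hence, when $\iota=1$,

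$$\Phi=1+O(n^{-0.39})-\frac{\mathbf 1\{s_n=t^*\}}{\mu_{t^*}(\eta')},\qquad G_t(\hat\eta)=G_t(\eta)+O(n^{-0.38}),\qquad G_{t^*}(\eta)=O(n^{-0.38}). \tag{18}$$

In particular, $E_\eta\Phi$ and $P_\eta(\Phi>1+n^{-1/3})$ are negligible uniformly over all $\eta\in H$. The same then holds under every mixture.

Let $w$ be any prior with $\Delta=\bar r(m_w)-\bar r_n\le1$; by Section 5.3 it suffices to consider these. Put $M=e^\Delta S_nm_w$. Then $0\le M-\hat p\le M$, and $M-\hat p$ has total mass $(e^\Delta-1)S_n$. Since $S_n$ grows polynomially,

$$(1+n^{-1/3})(e^\Delta-1)S_n\ge\sum_{x^n}\Phi\,(M-\hat p)-O(n^{-2})=-\sum_{x^n}\Phi\,\hat p-O(n^{-2}). \tag{19}$$

The right side does not involve $w$, and we evaluate it with Lemma 1. The sum $\sum\Phi M_1$ is negligible, so

$$-n\sum_{x^n}\Phi\,\hat p=\int E_\eta\Big[n\Phi\Big(1-\frac{\hat p}{M_1}\Big)\Big]W_1(\eta)\,d\eta+o(1).$$

When $\iota=1$ we have $K\ge n_{\min}\ge n^{1-\nu}$. Lemma 1 then gives

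$$n(1-\hat p/M_1)=G_{s_n}(\hat\eta)+O(n^{-0.4})=O(n^\nu).$$

So events of negligible probability may be discarded. On the remaining event, (18) gives

$$n\Phi\,(1-\hat p/M_1)=\iota\,G_{s_n}(\eta)+O(n^{-1/3}).$$

The inner expectation is therefore at least $-O(n^{-1/3})$ for every $\eta$.

If $f_{\min}\ge3n^{-\nu}$, then $\iota=1$ except with negligible probability, and the inner expectation is $\bar G(\eta)+O(n^{-1/3})$. On this set $W_1=(1+o(1))V_nw_J$ uniformly. Finally, $\int W_1\le Z_n$ and $Z_n\sim S_n\sim V_n$. Substituting in (19) and taking the infimum over $w$ proves (17). **Q.E.D.**

## 6 Concluding Remark

We have found the term of order $n^{-1/2}$ in the minimax regret of FSMX models, and the exact order of the smallest excess regret of a Bayes mixture. For regular models we also have its leading constant. That constant remains open for the binary models which are not regular, including binary Markov chains. As in [13], the model is fixed and the prior depends on $n$. Tree models without a state transition function are not covered.
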